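# Bounding the Order of Invariant Barrier Certificates Independently of the Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invariant barrier-certificate condition characterizes invariance of a set $\{B\le 0\}$ through the Lie derivatives of a polynomial $B$, taken up to a completeness threshold that depends on the vector field. We ask how many of these derivatives are needed. We show that, for $B$ of degree $d$ in $n$ variables, the first $(d-1)^n+1$ suffice for *every smooth vector field on $\mathbb R^n$*, whereas $2\lfloor d/2\rfloor^n$ may be necessary. For $d\le 3$, the first $d$ suffice in any dimension. We further determine the least order that works for a given certificate against all smooth fields, and show that it is governed by the generic boundary points of $\{B\le0\}$. Finally, for every nonzero polynomial field, the worst-case order over certificates of degree at most $d$ is $\Theta(d^r)$, where $n-r$ is the number of algebraically independent *rational first integrals* of the field.

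## 1 Introduction

A standard way to prove that a dynamical system never reaches an unsafe state is to exhibit a *barrier certificate* [3]: a function $B$ whose zero sub-level set contains the initial states, excludes the unsafe ones, and cannot be left. The last requirement is the delicate one. It does not follow from non-positivity of the first Lie derivative on $\{B=0\}$ [4], because a trajectory may leave the set while that derivative vanishes.

Liu, Zhan and Zhao [2] obtained an exact criterion by using higher Lie derivatives. Wang, Chen, Xue, Zhan and Katoen [1] recast it as the *invariant barrier-certificate condition*, which has one clause for each order $1,\dots,N_{B,f}$ and is amenable to numerical synthesis. The threshold $N_{B,f}$ is the order at which the ideals generated by the Lie derivatives stabilize. It depends on the unknown certificate, it is defined in [1,2] only for polynomial fields $f$, and it is unbounded in the degree of $f$ even for linear $B$. To our knowledge, the best general substitute is Binyamini's multiplicity estimate $2^{n+1}(d+(n-1)\delta)^n$ [13], where $d=\deg B$ and $\delta=\deg f$.

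These thresholds guarantee that *every* trajectory leaving the set is detected. Soundness requires less: if the set is not invariant, then *one* such trajectory must be detected. This raises the question of *how many clauses of the invariant barrier-certificate condition are actually needed*.

In this paper, we answer the question for systems on $\mathbb R^n$ without domain constraints. The dependence on the dynamics can be removed altogether: $(d-1)^n+1$ clauses suffice for every smooth field (Theorem 4). In fixed dimension, this is optimal up to a constant factor (Theorem 5), and a similar bound holds for closed semi-algebraic sets given by non-strict inequalities (Theorem 6).

We then fix each side of the problem in turn. For a fixed certificate, we characterize the least threshold that is valid for all smooth fields (Theorem 7). It is at most three for cubic certificates, while it can be exponential in $n$ for quartic ones. For a fixed nonzero polynomial field, the least threshold that is valid for all certificates of degree at most $d$ is $\Theta(d^r)$, where $n-r$ counts the algebraically independent rational first integrals (Theorem 8).

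The first upper bound combines Nagumo's theorem with the polar-curve method of Gwoździewicz [16] and Kollár [17]. The exact characterization rests on a structural property of polynomial sub-level sets: a flow that leaves such a set does so through a relatively open part of its boundary. Proofs are given in Appendix A.

## 2 A Bird's-Eye View

Two planar examples illustrate the approach.

**Example 1 (a late exit that does not matter).** Let $B=x_2$ and $f=(1,x_1^m)$. Along the trajectory from the origin, $B=t^{m+1}/(m+1)$, and $N_{B,f}=m+1$. Yet the first Lie derivative is already positive at the boundary point $(1,0)$.

**Example 2 (a late exit that does).** Let
$$B=(x_2-x_1^2)^2+x_2^4,\qquad f=(1,2x_1).$$
The set $\{B\le0\}$ is the origin. Its trajectory is $(t,t^2)$, along which $B=t^8$. A verifier that checks only seven Lie derivatives would accept $B$ as a proof that $(1,1)$ is unreachable from the origin.

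**1) Choose Where to Look.** If a closed set is not invariant, then some trajectory leaves it in a direction outside its tangent cone. In Example 1, this happens at $(1,0)$ but not at the origin.

**2) Bound the Order There.** On a narrow cone around such a direction, $B$ grows at least like a power of the distance. The exponent does not involve $f$. In Example 2, $\|x\|^8\le81B(x)$ near the origin, so no smooth field can postpone detection beyond order eight.

**3) Move to a Generic Boundary Point.** The points found in Step 1 fill an open part of the boundary. Nowhere dense sets of singular points can therefore be ignored, which leads to the exact threshold of $B$.

**4) Exploit First Integrals.** For a fixed polynomial field, every trajectory lies in a variety of dimension at most $r$ and bounded degree. Performing Step 2 on this variety replaces $d^n$ by $d^r$. A Wronskian construction gives the matching lower bound.

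## 3 Mathematical Foundations

**Notations.** Smooth means $C^\infty$. Unless stated otherwise, $B\in\mathbb R[x]=\mathbb R[x_1,\dots,x_n]$ has degree at most $d\ge1$, and $S=\{x\mid B(x)\le0\}$ has topological boundary $\partial S$. The *order* of a smooth function of $t$ is the index of its first nonzero derivative at $t=0$.

**Differential Dynamical Systems.** We consider $\dot x=f(x)$ with $f\colon\mathbb R^n\to\mathbb R^n$ smooth, and write $\zeta_x$ for the maximal trajectory with $\zeta_x(0)=x$. A set is *invariant* if trajectories starting in it remain in it for all positive times at which they exist. The Lie derivatives are
$$\mathcal L_f^0B=B,\qquad \mathcal L_f^{i+1}B=\langle\nabla\mathcal L_f^iB,f\rangle ,$$
so that $\mathcal L_f^iB(x)=(B\circ\zeta_x)^{(i)}(0)$.

**Definition 1 (Consecution clauses [1]).** For $i\ge1$, the $i$-th clause is
$$\forall x\in\mathbb R^n\colon\quad \bigwedge\nolimits_{j=0}^{i-1}\mathcal L_f^jB(x)=0\implies\mathcal L_f^iB(x)\le0. \tag{$C_i$}$$

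If $S$ is invariant, then all clauses hold by Taylor's theorem. For polynomial $f$, the clauses up to $N_{B,f}$ conversely imply invariance [1,2]. Here $N_{B,f}$ is the least $i\ge1$ for which $\mathcal L_f^{i+1}B$ lies in the ideal generated by $\mathcal L_f^0B,\dots,\mathcal L_f^iB$. An *invariant barrier certificate* satisfies these clauses, is non-positive on the initial set, and is positive on the unsafe set.

**Tangent Cones.** For a closed set $S$ and $x\in S$, the cone $T_S(x)$ consists of all limits of $(x^k-x)/t_k$ with $x^k\in S$ and $t_k\downarrow0$.

**Definition 2 (Outward curve, escape point).** A smooth curve $\gamma$ with $\gamma(0)=x\in S$ is *outward at $x$* if $\gamma'(0)\notin T_S(x)$. A point $x\in S$ is an *escape point* of $f$ if $f(x)\notin T_S(x)$.

An outward curve starts on $\partial S$ and lies outside $S$ for all small $t>0$. Consequently,
$$x\text{ is an escape point and }B\circ\zeta_x\text{ has finite order }m\quad\implies\quad(C_m)\text{ fails}. \tag{1}$$

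**Theorem 1 (Nagumo [15]).** *Let $S$ be closed and $U$ open. If $U$ contains no escape point, then a trajectory starting in $S\cap U$ stays in $S$ as long as it stays in $U$.*

**Real Algebraic Geometry.** We use two further published results. Put $\beta_n=\binom{n-1}{\lfloor (n-1)/2\rfloor}$.

**Theorem 2 (Effective Łojasiewicz inequalities [16,17]).** *Let $\Phi$ be the maximum of finitely many real polynomials of degree at most $d$ in $n$ variables. Suppose that $\Phi(0)=0$ and that $\Phi>0$ on a punctured neighborhood of $0$. Then $\Phi(x)\ge c\|x\|^{\beta_nd^n}$ near $0$, for some $c>0$. For a single polynomial, the exponent can be taken to be $(d-1)^n+1$.*

**Theorem 3 (Sullivan [18], see [19, §11.2]).** *At every point $y$ of a real algebraic set $Z$, the local Euler characteristic $\chi(Z,Z\setminus\{y\})$ is odd.*

## 4 A Threshold Independent of the Dynamics

In this section, we define the thresholds of interest and bound them in terms of $n$ and $d$ alone.

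### 4.1 Truncating the Consecution Condition

**Definition 3 (Thresholds).** If $S$ is invariant under $f$, let $\kappa(B,f)=0$. Otherwise, let $\kappa(B,f)$ be the least $i$ such that $(C_i)$ fails, or $\infty$ if there is none. Put
$$\kappa(B)=\sup_{f\text{ smooth}}\kappa(B,f),\qquad \kappa_f(d)=\sup_{\deg B\le d}\kappa(B,f).$$

Thus the clauses $(C_1),\dots,(C_k)$ decide invariance of $S$ for all smooth fields exactly when $k\ge\kappa(B)$. They decide invariance under $f$ for all polynomials of degree at most $d$ exactly when $k\ge\kappa_f(d)$.

**Lemma 1 (Order along outward curves).** *If $\gamma$ is outward at a point of $S$, then $B\circ\gamma$ has order at most $(d-1)^n+1$.*

**Theorem 4 (Dynamics-independent threshold).** *Let $B$ have degree at most $d$ in $n$ variables, and let $f$ be any smooth field on $\mathbb R^n$. Then $\{B\le0\}$ is invariant if and only if $(C_i)$ holds for all $1\le i\le(d-1)^n+1$.*

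Neither the growth in $d$ nor the exponential dependence on $n$ can be avoided.

**Theorem 5 (Lower bounds).**

1. *For all $n\ge1$ and $d\ge2$, there are $B$ of degree at most $d$ and a polynomial field $f$ with $\kappa(B,f)=2\lfloor d/2\rfloor^n$.*
2. *For $n=2m+1$, there are a quartic $B$ and a field $f$ of degree at most two with $\kappa(B,f)=2^{m+2}$.*

### 4.2 Closed Semi-algebraic Sets

The criterion of [2] also covers Boolean combinations of inequalities. For non-strict inequalities, it can be truncated in the same way. Write $p\preceq_k0$ at $x$ if the list $p(x),\mathcal L_f^1p(x),\dots,\mathcal L_f^kp(x)$ is zero or has a negative first nonzero entry.

**Theorem 6 (Threshold for closed sets).** *Let $S=\bigcup_a\bigcap_b\{B_{ab}\le0\}$ be defined by finitely many polynomials of degree at most $d$. Let $f$ be smooth and $k\ge\beta_nd^n$. Then $S$ is invariant if and only if*
$$\forall x\in S\ \exists a\ \forall b\colon\quad B_{ab}\preceq_k0\text{ at }x. \tag{2}$$
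*For $k<d^n$, the equivalence can fail, even for polynomial $f$. In the plane, the optimal threshold is therefore exactly $d^2$.*

*Remark 1.* Closedness matters. The set $\{x_2>0\}\cup\{0\}$ is invariant under $(1,x_1^{2m})$, but the first $2m$ Lie derivatives of $x_2$ at the origin do not reveal that its trajectory stays in the set.

## 5 The Exact Threshold of a Certificate

Most certificates need far fewer clauses than Theorem 4 allows. For $x\in\partial S$, let $\omega_B(x)$ be the largest order of $B\circ\gamma$ over curves $\gamma$ outward at $x$, or $0$ if there is no such curve. Theorem 1 and (1) bound $\kappa(B)$ by the maximum of $\omega_B$. The next lemma shows that only its generic values count.

**Lemma 2 (Escape through an open set).** *If $S=\{B\le0\}$ is not invariant under a smooth field $f$, then the escape points contain a nonempty relatively open subset of $\partial S$.*

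*Remark 2.* The lemma needs $S$ to be given by a single inequality. For the segment $[0,1]\times\{0\}$ and $f=(1,0)$, the only escape point is the right endpoint. Theorem 3 excludes such free edges for polynomial sub-level sets.

**Theorem 7 (Exact threshold).** *For every $k\ge1$,*
$$\kappa(B)\le k\iff\{x\in\partial S\mid\omega_B(x)\le k\}\text{ is dense in }\partial S .$$
*Moreover, $\kappa(B)$ is computable when $B$ has real algebraic coefficients.*

**Corollary 1 (Small thresholds).**

1. *$\kappa(B)\le1$ if and only if $\nabla B\ne0$ on a dense subset of $\partial S$. This holds if $B$ is square-free and $S$ is the closure of its interior.*
2. *If $d\le3$, then $\kappa(B)\le d$.*
3. *If $c\ge1$ and $\partial S$ has local dimension at least $n-c$ at each of its points, then $\kappa(B)\le(d-1)^c+1$.*
4. *If $B$ is square-free, then invariance under a smooth field is equivalent to $(C_1)$ together with the clauses of even order at most $\kappa(B)$.*

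By Theorem 5, degree four is thus the first degree at which the threshold grows with the dimension.

## 6 The Threshold of a System

In synthesis, the field is given and the certificate is unknown, so the relevant quantity is $\kappa_f(d)$. Let $f\neq0$ be polynomial, and let
$$F=\{h\in\mathbb R(x)\mid\mathcal L_fh=0\}$$
be its field of rational first integrals. Put $r=n-\operatorname{trdeg}_{\mathbb R}F$. We have $r\ge1$, since a derivation vanishing on $F$ vanishes on every algebraic extension of $F$.

Let $H(e)$ be the dimension over $F$ of the $F$-span, inside $\mathbb R(x)$, of the monomials of degree at most $e$. This is the affine Hilbert function of the subalgebra $F[x_1,\dots,x_n]\subseteq\mathbb R(x)$, which has Krull dimension $r$. Hence
$$H(e)=\Delta\,e^r/r!+O(e^{r-1})$$
for a positive integer $\Delta$.

**Theorem 8 (Growth of the threshold).** *For every nonzero polynomial field $f$ and all $d\ge2$,*
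$$2H(\lfloor d/2\rfloor-1)\ \le\ \kappa_f(d)\ \le\ \Delta d^r+O(d^{r-1}),$$
*where the implied constant depends only on $n$ and $\Delta$. In particular, $\kappa_f(d)=\Theta(d^r)$ for fixed $f$. If $r=1$, then $\kappa_f(d)=\Delta d+O(1)$.*

**Example 3 (linear dynamics).** Let $f=(x_1,\lambda x_2)$ with $\lambda>0$. The monomial $x_1^ax_2^b$ is an eigenvector of $\mathcal L_f$ with eigenvalue $a+\lambda b$, and monomials with equal eigenvalues have their ratio in $F$. So $H(e)$ counts the distinct values of $a+\lambda b$ with $a+b\le e$. For irrational $\lambda$, we get $\kappa_f(d)=\Theta(d^2)$. For $\lambda=p/q$ in lowest terms, we get $\kappa_f(d)=\max(p,q)\,d+O(1)$.

*Remark 3.* The lower bound produces false safety proofs. Its certificate vanishes at a single non-equilibrium point $y$ and is positive elsewhere. It separates $\{y\}$ from a small ball around a later point of the trajectory, and it satisfies every clause of order below $2H(\lfloor d/2\rfloor-1)$. Some degeneracy is unavoidable here: by Corollary 1(3), orders above $d$ require boundary pieces of codimension at least two.

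## 7 Consequences for Synthesis

Table 1 collects the thresholds that hold for all smooth fields.

**Table 1.** Number of Lie derivatives in dimension $n$.

| Class of candidates | Sufficient | Necessary in the worst case |
|---|---|---|
| Square-free $B$, with $S$ the closure of its interior | $1$ | $1$ |
| Degree $d\le3$ | $d$ | $d$ (take $B=x_1^d$) |
| Degree $d\ge4$ | $(d-1)^n+1$ | at least $2\lfloor d/2\rfloor^n$ |
| Unions of intersections of non-strict inequalities of degree $d$ | $\beta_nd^n$ | at least $d^n$ |

In the definition of invariant barrier certificates in [1], one may replace $N_{B,f}$ by the sufficient order in the second or third row without changing the set of certificates. This order is valid for all parameter values of a template at once, and requires no Gröbner basis. For instance, 23 of the 24 benchmarks in [1] use templates of degree at most two. On $\mathbb R^n$, two clauses are exact for all of them, and ten are exact for the remaining planar quartic template. These statements concern the clauses themselves; a sum-of-squares relaxation of them may still lose certificates.

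## 8 Related Work

Exact invariance criteria based on higher Lie derivatives appear in [2,5,6,7] and, most recently, in [8]. They obtain a finite order from the stabilization of a chain of ideals. Novikov and Yakovenko [10] bounded the length of this chain doubly exponentially in the dimension. Its effect on the cost of invariance checking is discussed in [9].

Most pertinently, the multiplicity estimates of Nesterenko [11], Gabrielov [12] and Binyamini [13,14] bound the order of a polynomial along any trajectory on which it does not vanish identically. They also yield thresholds, but by Example 1 they must depend on the field. Along a fixed trajectory, Nesterenko-type estimates already have the dimension of its Zariski closure as their exponent, so the exponent in the upper bound of Theorem 8 is the expected one. That theorem adds a uniform leading coefficient and a lower bound for the global condition. The classical lower bound [14, Remark 1] does not serve this purpose, since a polynomial of high order at one point may violate $(C_1)$ at another.

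The first-order rule of Prajna and Jadbabaie [3] is known to be sound when $\nabla B$ vanishes nowhere on $\{B=0\}$, and to be unsound in general [4]. Theorem 7 gives a necessary and sufficient condition for soundness at every order.

Several of our tools are borrowed. Lemma 1 adapts Gwoździewicz's inequality [16] to a cone, and passing to faces of a cube follows [17]. The polynomials in Theorem 5(1) and in the lower bound of Theorem 6 are the standard examples [17, Example 1]. Detecting first integrals by Wronskians is the extactic method, see Pereira [23], and their relation to Zariski closures of trajectories is studied by Bonnet [24]. The generation argument in the lower bound of Theorem 8 is the usual regularity argument for finite schemes.

## 9 Conclusion

We have shown that the order required by the invariant barrier-certificate condition is bounded by the certificate alone, for all smooth dynamics on $\mathbb R^n$. We characterized this order for each certificate and determined its growth rate for each nonzero polynomial system. Two gaps remain: the worst case lies between $2\lfloor d/2\rfloor^n$ and $(d-1)^n+1$, and for $r\ge2$ the leading constants in Theorem 8 differ by the factor $2^{r-1}r!$.

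## A Proofs of Lemmas and Theorems

We use the following standard facts.

- **(F1)** A semi-algebraic family of nonempty sets has a semi-algebraic selection. A semi-algebraic map on an analytic semi-algebraic manifold is analytic on a dense open semi-algebraic subset. A closed semi-algebraic set has a finite partition into such manifolds (*strata*) in which the frontier of each stratum is a union of strata of lower dimension [19].
- **(F2)** Let the degree of a complex algebraic set be the sum of the degrees of all its irreducible components. Then $\deg(V\cap W)\le\deg V\cdot\deg W$. A subset of $\mathbb C^n$ defined by equations of degree at most $D$ has degree at most $D^n$ [20].
- **(F3)** If an ideal of $\mathbb R[x]$ is generated in degree at most $D$, then its minimal primes are generated in degree bounded in terms of $n$ and $D$ [21].
- **(F4)** Finitely many elements of a differential field are linearly dependent over its constants if and only if their Wronskian is zero [22].

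An analytic arc, defined on an interval and contained in an algebraic set, lies in a single irreducible component of that set. We write $e_1=(1,0,\dots,0)$.

### A.1 Proofs for Section 4

**Lemma 3 (Minimizing arc).** *Let $\gamma$ be outward at $0\in S$ with $\gamma'(0)=e_1$, and let $Y\subseteq\mathbb R^n$ be an algebraic set containing $\gamma$. There are a subspace $E$, given by equations of the form $x_j=\pm\epsilon x_1$ with $j\ge2$, and an analytic semi-algebraic arc $\eta\colon(0,\tau)\to Y\cap E$ such that:*

1. *$\eta_1(t)=t$, and $\eta(t)\to0$ as $t\to0$;*
2. *$\eta(t)$ is a local minimizer of $B$ on $Y\cap E\cap\{x_1=t\}$;*
3. *$\mu(t)=B(\eta(t))$ is positive, and if $\mu(t)\ge ct^m$ for some $c>0$ and all small $t$, then $B\circ\gamma$ has order at most $m$.*

*Proof.* Since $e_1\notin T_S(0)$, for some $\epsilon>0$ the pyramid
$$P=\{x\mid 0<x_1\le\epsilon,\ |x_j|\le\epsilon x_1\text{ for }j\ge2\} \tag{3}$$
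is disjoint from $S$. It contains $\gamma(s)$ for small $s>0$. The slice $Y\cap P\cap\{x_1=t\}$ is therefore nonempty and compact for small $t>0$. By (F1), we select a minimizer $\eta(t)$ of $B$ on it semi-algebraically.

On a small interval $(0,\tau)$, the arc $\eta$ is analytic, and each equation $\eta_j(t)=\pm\epsilon t$ holds everywhere or nowhere. Let $E$ be defined by those that hold everywhere. The remaining constraints are inactive, so (1) and (2) hold. Finally, $B>0$ on $P$, and $B(\gamma(s))\ge\mu(\gamma_1(s))$ with $\gamma_1(s)=s+O(s^2)$. This gives (3). ∎

**Lemma 4 (Growth along an arc).** *Let $\Sigma\subseteq\mathbb C^n$ be an irreducible algebraic set. Let $g$ be a polynomial of degree at most $D\ge1$ such that $\mathrm dx_1\wedge \mathrm dg$ restricts to zero on the regular part of $\Sigma$. Let $\eta\colon(0,\tau)\to\Sigma$ be bounded, with $\eta_1(t)=t$ and $g(\eta(t))\ne0$. Then $|g(\eta(t))|\ge c\,t^{D\deg\Sigma}$ for some $c>0$ and all small $t$.*

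*Proof.* The map $(x_1,g)\colon\Sigma\to\mathbb C^2$ is nonconstant and has generic rank one. Its image is thus a cofinite subset of a curve $\{Q(t,z)=0\}$, with $Q$ irreducible. Let $m=\deg_tQ$. If $m=0$, then $g$ is a nonzero constant on $\Sigma$ and the claim holds.

Suppose $m\ge1$. For all but finitely many $z_0$, the function $x_1$ takes exactly $m$ values on $\Sigma\cap\{g=z_0\}$. This set then has at least $m$ irreducible components, so $m\le D\deg\Sigma$ by (F2). As $Q$ is irreducible and involves $t$, it is not divisible by $z$. Hence $Q(t,0)$ is a nonzero polynomial of degree at most $m$. For small $t$ and suitable $c_1,c_2>0$,
$$c_1t^m\le|Q(t,0)|=|Q(t,0)-Q(t,g(\eta(t)))|\le c_2|g(\eta(t))| .\qquad∎$$

*Proof (of Lemma 1).* If $d=1$, then $S$ is a half-space and the order is one. Let $d\ge2$. After an affine change of coordinates, $\gamma(0)=0$ and $\gamma'(0)=e_1$. Apply Lemma 3 with $Y=\mathbb R^n$. Restrict $B$ to $E$, using as coordinates $x_1$ and the unconstrained variables, renamed $x_2,\dots,x_k$ with $k\le n$.

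By local minimality, $\eta$ lies in the complex algebraic set $\{\partial_2B=\dots=\partial_kB=0\}$. Let $\Sigma$ be an irreducible component containing $\eta$. By (F2), $\deg\Sigma\le(d-1)^{k-1}$. On the regular part of $\Sigma$ we have $\mathrm dB=\partial_1B\,\mathrm dx_1$. Taking exterior derivatives gives $\mathrm dx_1\wedge \mathrm d(\partial_1B)=0$ there.

Furthermore, $\mu'(t)=\partial_1B(\eta(t))$. The function $\mu$ is positive, semi-algebraic and tends to $B(0)=0$, so $\mu'>0$ for small $t$. Lemma 4 with $g=\partial_1B$ yields $\mu'(t)\ge ct^{(d-1)^n}$. We integrate and apply Lemma 3(3). ∎

*Proof (of Theorem 4).* Invariance implies all clauses. If $S$ is not invariant, Theorem 1 provides an escape point. Its trajectory is outward, so Lemma 1 and (1) give a failing clause of order at most $(d-1)^n+1$. ∎

*Proof (of Theorem 5).* For (1), let $e=\lfloor d/2\rfloor$ and
$$B=\sum_{i=1}^{n-1}(x_{i+1}-x_i^e)^2+x_n^{2e},\qquad f_i=e^{i-1}x_1^{e^{i-1}-1}.$$
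Then $S=\{0\}$. The trajectory from the origin is $x_i=t^{e^{i-1}}$, along which $B=t^{2e^n}$. A clause can fail only at a zero of $B$, so $\kappa(B,f)=2e^n$.

For (2), take variables $x_0,\dots,x_m,u_1,\dots,u_m$, and let $u_0$ denote the constant $1$. Put
$$\dot x_i=2^iu_i\quad(0\le i\le m),\qquad \dot u_{i+1}=(2^{i+1}-1)u_i^2\quad(0\le i<m),$$
$$B=\sum_{i=0}^{m-1}\big((x_{i+1}-x_i^2)^2+(u_{i+1}-u_ix_i)^2\big)+x_m^4 .$$
Again $S=\{0\}$. The trajectory from the origin is $x_i=t^{2^i}$, $u_i=t^{2^i-1}$, along which $B=t^{2^{m+2}}$. ∎

*Proof (of Theorem 6).* Let $S$ be invariant and $x\in S$. For some $a$, there are times $t_j\downarrow0$ with $B_{ab}(\zeta_x(t_j))\le0$ for all $b$. By Taylor's theorem, $B_{ab}\preceq_k0$ at $x$ for all $b$.

Conversely, assume (2) and suppose that $S$ is not invariant. By Theorem 1 there is an escape point, which we normalize to $0$ with $f(0)=e_1$. Choose $a$ as in (2) at this point, and choose $\epsilon$ such that the pyramid (3) misses $S$. Let $\Phi$ be the maximum of the polynomials $B_{ab}$, the form $-x_1$, and the forms $\pm x_j-\epsilon x_1$ for $j\ge2$.

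We have $\Phi(0)=0$. At a nearby point $x\ne0$, some $B_{ab}$ is positive if $x\in P$, and one of the linear forms is positive otherwise. Theorem 2 thus gives $\Phi(\zeta_0(t))\ge ct^k$ for some $c>0$ and small $t>0$. Along $\zeta_0$, however, the linear forms are negative, and (2) gives $B_{ab}(\zeta_0(t))\le c't^{k+1}$ for a constant $c'$. This is a contradiction.

For the lower bound, describe $S=\{0\}$ by the inequalities $\pm(x_{i+1}-x_i^d)\le0$ and $\pm x_n^d\le0$. Take the field of Theorem 5(1) with $e=d$. Along the trajectory from the origin, the defining polynomials equal $0$ or $\pm t^{d^n}$. So (2) holds for every $k<d^n$, although $S$ is not invariant. The last claim follows from $\beta_2=1$. ∎

### A.2 Proofs for Section 5

*Proof (of Lemma 2).* Stratify $S$ as in (F1). Escape points exist by Theorem 1. Choose one, $y$, whose stratum $\Gamma$ has the largest possible dimension $j$. A small neighborhood of $y$ meets only $\Gamma$ and strata of dimension greater than $j$. All escape points in it therefore lie on $\Gamma$.

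The tangent space $T_y\Gamma$ is contained in $T_S(y)$, so $f(y)\notin T_y\Gamma$. Near $y$, we can thus place $\Gamma$ in a hypersurface transversal to $f$. The flow-box theorem provides a box $U$ inside the above neighborhood, with smooth coordinates $(t,u,w)\in\mathbb R\times\mathbb R^j\times\mathbb R^{n-1-j}$ centered at $y$, in which
$$f=\partial/\partial t,\qquad\Gamma\cap U=\{t=0,\ w=0\}.$$
Let $M=\{t\le0,\ w=0\}\subseteq U$.

We claim that $S$ is contained in $M$ near $y$. Otherwise, there are points of $S\setminus M$ converging to $y$. Their forward trajectories in $U$ miss $\Gamma$. By Theorem 1, applied to the open set $U\setminus\Gamma$, they stay in $S$ while in $U$. Since $S$ is closed, so does the forward trajectory of $y$. This is impossible for an escape point.

Shrink the box so that $S\cap U\subseteq M$. Every point of $\Gamma\cap U$ is then an escape point. The set $(S\setminus\Gamma)\cap U$ is a union of manifolds of dimension greater than $j$, all contained in the connected $(j+1)$-manifold $M\setminus\Gamma$. It is therefore open in $M\setminus\Gamma$. It is also closed there, so
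$$S\cap U=\Gamma\cap U\qquad\text{or}\qquad S\cap U=M .$$

In the first case, and in the second case with $j=n-1$, we have $\partial S\cap U=\Gamma\cap U$, as required.

Suppose finally that $S\cap U=M$ and $j<n-1$. Then $S\cap U$ has empty interior, so $B\ge0$ on $U$. The algebraic set $\{B=0\}$ thus coincides in $U$ with $M$, a manifold having $y$ on its boundary. Its local homology at $y$ vanishes, which contradicts Theorem 3. ∎

Call $x\in\partial S$ *solid* if $S$ is a closed half-space in some smooth chart around $x$. Call it *thin* if $S$ is a submanifold of positive codimension near $x$.

**Lemma 5 (Generic boundary points).** *The solid and the thin points form relatively open subsets of $\partial S$ whose union is dense. Outward curves exist at these points and are not tangent to $\partial S$. Near a thin point, $B\ge0$.*

*Proof.* Openness is immediate. The set $\partial S$ is semi-algebraic of dimension less than $n$. By (F1), it is locally an analytic submanifold at a dense set of its points. In a ball chart that flattens it, its complement has one component if the codimension is at least two, and two components otherwise. Each component lies in $S$ or misses $S$, and at least one misses $S$. Hence such a point is solid or thin.

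In both cases, $T_S(x)$ is a proper subset of $\mathbb R^n$ containing the tangent space of $\partial S$. Near a thin point, $S$ has empty interior, so the open set $\{B<0\}$ is empty there. ∎

*Proof (of Theorem 7).* Suppose that $\{\omega_B\le k\}$ is dense in $\partial S$, and that $S$ is not invariant under $f$. By Lemma 2, some escape point $x$ has $\omega_B(x)\le k$. Then $\kappa(B,f)\le k$ by (1).

Conversely, suppose that $\omega_B>k$ on a nonempty relatively open set $\Gamma\subseteq\partial S$. We may take $\Gamma$ to be an analytic semi-algebraic manifold. For each $x\in\Gamma$, the Taylor polynomial of a suitable outward curve gives vectors $v_1,\dots,v_k$ with
$$v_1\notin T_S(x),\qquad B(x+tv_1+\dots+t^kv_k)=O(t^{k+1}). \tag{4}$$
Condition (4) is semi-algebraic in $(x,v_1,\dots,v_k)$. By (F1), after shrinking $\Gamma$, we can choose the $v_i$ as smooth functions of $x$.

As $v_1(x)$ is not tangent to $\Gamma$, the map $\phi(t,x)=x+\sum_it^iv_i(x)$ is an immersion at $t=0$. Complete it near one point to a chart $(t,x,w)$ on an open set $U$, small enough that $\partial S\cap U=\{t=0,\ w=0\}$. Let $\rho\ge0$ be a smooth function with compact support in $U$ that is positive at some point of $\Gamma$. Put $f=\rho\,\partial/\partial t$, extended by zero. That point is an escape point, so $S$ is not invariant.

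Suppose that $(C_i)$ fails at a point $x$. Then $B(x)=0$, $f(x)\ne0$, and $B\circ\zeta_x$ is positive for small $t>0$. Hence $x\in\partial S\cap U$ and $\rho(x)>0$. The trajectory $\zeta_x$ is locally a regular reparametrization of $\phi(\cdot,x)$, so (4) forces $i>k$. Thus $\kappa(B)>k$.

Finally, $\omega_B(x)>k$ is equivalent to the solvability of (4). For each $k$, the density condition is therefore a first-order sentence over the reals, and is decidable. If $\partial S=\emptyset$, then $\kappa(B)=0$. Otherwise $\kappa(B)\ge1$, since some constant field leaves $S$, and we test $k=1,\dots,(d-1)^n+1$. ∎

*Proof (of Corollary 1).* We may assume $\partial S\ne\emptyset$. We first determine $\omega_B$ at generic solid points. Factor $B$, up to a constant, as $\prod_ip_i^{m_i}$ with pairwise non-proportional irreducible $p_i$. The points where two factors vanish, or where a factor vanishes together with its gradient, form a set of dimension at most $n-2$. At a solid point outside this set, $\partial S$ is locally a regular level set $\{p_i=0\}$, and outward curves are transversal to it. Therefore,
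$$\text{on a dense open set of solid points, }\omega_B\text{ equals one of the }m_i\le d. \tag{5}$$

(1) If $x\in\partial S$ and $\nabla B(x)\ne0$, then $\omega_B(x)=1$. If $\nabla B$ vanishes on a nonempty open subset of $\partial S$, then $\omega_B\ge2$ on the solid and thin points of that subset. Lemma 5 and Theorem 7 give the equivalence. If $S$ is the closure of its interior, there are no thin points. If moreover $B$ is square-free, (5) gives $\omega_B=1$ on a dense set.

(2) Let $x$ be thin and $d\le3$. Since $B$ has the local minimum $0$ at $x$, we have $B(x+v)=Q(v)+R(v)$ for a quadratic form $Q$ and a cubic form $R$. If $Q(v)=0$, then $t^3R(v)\ge0$ for small $t$ of both signs, so $R(v)=0$. The line $x+\mathbb Rv$ then lies in $S$, and $v\in T_S(x)$. Hence every outward curve at $x$ has $Q(\gamma'(0))\ne0$, which gives $\omega_B(x)=2\le d$. Together with (5), Theorem 7 yields the claim.

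(3) Put $\ell=(d-1)^c+1\ge d$. Solid points are covered by (5). Near a thin point, $S$ is a manifold $\Gamma$ of codimension at most $c$. For $x\in\Gamma$, the restriction of $B$ to the affine normal space $N_x$ has a strict local minimum at $x$. By Theorem 2, there is $\epsilon(x)>0$ such that
$$B(z)\ge\epsilon(x)\|z-x\|^\ell\qquad\text{for }z\in N_x,\ \|z-x\|\le\epsilon(x).$$
By (F1), we can choose $\epsilon(\cdot)$ continuous on a dense open subset of $\Gamma$. Near a point $x_0$ of this subset, projecting to the nearest point of $\Gamma$ gives $B(z)\ge\frac12\epsilon(x_0)\operatorname{dist}(z,\Gamma)^\ell$. Along an outward curve at $x_0$, this distance grows at least linearly. So $\omega_B(x_0)\le\ell$, and Theorem 7 applies.

(4) Suppose that $S$ is not invariant. By Lemmas 2 and 5, there is a nonempty open subset of $\partial S$ consisting of escape points that are all solid or all thin. In the solid case, $(C_1)$ fails by (5) and (1). In the thin case, Theorem 7 provides a point $x$ in this set with $\omega_B(x)\le\kappa(B)$. Since $B\ge0$ near $x$, the order of $B\circ\zeta_x$ is even, and the clause of that order fails by (1). ∎

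### A.3 Proofs for Section 6

**Lemma 6 (Varieties containing trajectories).** *Let $r<n$, and let $\zeta$ be any trajectory of $f$. Let $Z\subseteq\mathbb C^n$ be the common zero set of the real polynomials of degree at most $\Delta$ that vanish along $\zeta$. Then $\dim Z\le r$, and the $r$-dimensional components of $Z$ have total degree at most $\Delta$.*

*Proof.* Let $\pi=(y_0,\dots,y_r)$ be a Zariski-generic tuple of real linear forms. The $\mathrm dx_i$ span the $r$-dimensional space of differentials of $\mathbb R(x)$ over $F$, and hence so do the $\mathrm dy_i$. Thus $F(y_0,\dots,y_r)$ has transcendence degree $r$ over $F$. The relations among the $y_i$ over $F$ form a principal ideal, whose generator has some degree $D$.

The monomials in $y$ of degree at most $e$ then span an $F$-space of dimension $De^r/r!+O(e^{r-1})$. This dimension is at most $H(e)$, so $D\le\Delta$. The monomials in $y$ of degree at most $\Delta$ are therefore linearly dependent over $F$. By (F4), their Wronskian with respect to $\mathcal L_f$ is the zero polynomial.

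Composing these monomials with $\zeta$ gives analytic functions with zero Wronskian. By (F4) again, they are linearly dependent over $\mathbb R$. So there is a nonzero real polynomial $R$ of degree at most $\Delta$ such that $R\circ\pi$ vanishes along $\zeta$. It follows that $\pi(Z)\subseteq\{R=0\}$.

A generic linear map to $\mathbb C^{r+1}$ is dominant on a variety of dimension greater than $r$. It sends a set of pure dimension $r$ onto a hypersurface of the same degree. Real linear maps are Zariski dense among complex ones, so we may choose $\pi$ with these properties for $Z$ as well. Both claims follow. ∎

*Proof (of Theorem 8).*

**Lower bound.** Let $e=\lfloor d/2\rfloor$ and $m=H(e-1)$. Choose $m$ monomials of degree at most $e-1$ that are linearly independent over $F$. By (F4), their Wronskian $W$ is a nonzero polynomial. Pick $y\in\mathbb R^n$ with $W(y)\ne0$ and $f(y)\ne0$, and consider the ring homomorphism
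$$\theta\colon\mathbb R[x]\to\mathbb R[t]/(t^m),\qquad p\mapsto p\circ\zeta_y\bmod t^m .$$
Since $W(y)\ne0$, it maps the polynomials of degree at most $e-1$ onto $\mathbb R[t]/(t^m)$.

Let $q_1,\dots,q_l$ span the polynomials of degree at most $e$ in $\ker\theta$, and let $J$ be the ideal they generate. By the surjectivity just noted, each monomial of degree $e$ is congruent modulo $J$ to a polynomial of degree at most $e-1$. By induction on the degree, so is every polynomial. For $p\in\ker\theta$, such a representative again lies in $\ker\theta$, and hence in $J$. Therefore $J=\ker\theta$.

In particular, $(x_i-y_i)^m\in J$ for all $i$, so $y$ is the only common zero of the $q_j$. The polynomial
$$B=q_1^2+\dots+q_l^2$$
has degree at most $d$ and sub-level set $S=\{y\}$. This set is not invariant, as $f(y)\ne0$. On the other hand, $B\circ\zeta_y=O(t^{2m})$, so every clause of order below $2m$ holds. Hence $\kappa_f(d)\ge2m$.

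**Upper bound.** If $r=n$, then $H(e)=\binom{n+e}{n}$ and $\Delta=1$, so Theorem 4 suffices. Let $r<n$, and suppose that $S$ is not invariant. Normalize an escape point to $0$ with $f(0)=e_1$. Let $Z$ be given by Lemma 6 for $\zeta_0$. Apply Lemma 3 to $\gamma=\zeta_0$ and $Y=Z\cap\mathbb R^n$, obtaining $E$, $\eta$ and $\mu$.

*Step 1: Find a variety that is nonsingular along $\eta$.* Let $\mathfrak q\subset\mathbb R[x]$ be the ideal of polynomials vanishing on $\eta$. It is prime because $\eta$ is analytic. It contains the ideal $\mathfrak a$ generated by the equations of $Z$ and $E$, which have degree at most $\Delta$.

Choose a minimal prime $\mathfrak p$ of $\mathfrak a$ inside $\mathfrak q$, with generators as in (F3), and let $s=\dim\mathbb R[x]/\mathfrak p$. If all $(n-s)$-minors of the Jacobian of these generators lie in $\mathfrak q$, adjoin them to $\mathfrak p$ and pass to a minimal prime inside $\mathfrak q$ again. By the Jacobian criterion, some minor is not in $\mathfrak p$, so the dimension drops. The process stops after at most $r$ rounds.

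We obtain a prime $\mathfrak p$ with $\mathfrak a\subseteq\mathfrak p\subseteq\mathfrak q$, of dimension $1\le s\le r$, generated in degree at most some $D_0=D_0(n,\Delta)$. Among its generators are $g_1,\dots,g_{n-s}$ whose gradients are independent at $\eta(t)$ for all small $t$.

The complex zero set $V\subseteq Z$ of $\mathfrak p$ has pure dimension $s$, and $\deg V\le D_0^n$ by (F2). If $s=r$, then $V$ is a union of $r$-dimensional components of $Z$, so $\deg V\le\Delta$.

*Step 2: Impose the Lagrange condition.* Near $\eta(t)$, the set $V$ coincides with the $s$-dimensional manifold $\{g_1=\dots=g_{n-s}=0\}$, and its real points lie in $Y\cap E$. The vector $\eta'(t)$ is annihilated by every $\mathrm dg_i$ but not by $\mathrm dx_1$. Hence
$$\alpha=\mathrm dg_1\wedge\dots\wedge \mathrm dg_{n-s}\wedge \mathrm dx_1$$
is nonzero at $\eta(t)$. By Lemma 3(2) and the Lagrange multiplier rule, the coefficients of $\alpha\wedge \mathrm dB$ vanish along $\eta$. They have degree at most $d+nD_0$.

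Start with an irreducible component of $V$ containing $\eta$. While some coefficient does not vanish identically on the current set, intersect with its zero set and keep a component containing $\eta$. The dimension drops each time and remains positive, so there are at most $s-1$ steps. By (F2), the final set $\Sigma$ satisfies
$$\deg\Sigma\le\deg V\cdot(d+nD_0)^{s-1}.$$

*Step 3: Bound the order.* On the dense subset of $\Sigma$ where $\alpha\ne0$, the form $\mathrm dB$ is a linear combination of $\mathrm dx_1$ and the $\mathrm dg_i$. Since the $g_i$ vanish on $\Sigma$, the form $\mathrm dx_1\wedge \mathrm dB$ restricts to zero on its regular part. Lemma 4 with $g=B$, Lemma 3(3) and (1) now give
$$\kappa(B,f)\le\deg V\cdot d\,(d+nD_0)^{s-1}.$$
For $s=r$, this is at most $\Delta d^r+O(d^{r-1})$. For $s<r$, it is $O(d^{r-1})$. In both cases the constants depend only on $n$ and $\Delta$.

Finally, the lower bound equals $\Delta d^r/(2^{r-1}r!)+O(d^{r-1})$. This proves $\kappa_f(d)=\Theta(d^r)$, and for $r=1$ the two bounds agree up to $O(1)$. ∎
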